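# Trading Wavelength Converters against Spectrum in Optical Networks with Free Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many wavelength converters an undirected optical network needs if the lightpaths may be rerouted and the spectrum may be enlarged by a factor $\gamma$ beyond what suffices under unlimited conversion. With $m$ fibers and no converters, a factor of order $\sqrt m$ is known to be necessary in the worst case. We show that one converter per lightpath always allows $\gamma=O((m\log m)^{1/3})$, and that $O(\varepsilon^{-2})$ converters per lightpath allow $\gamma=O(\varepsilon^{-2}m^{\varepsilon}\log^2 m)$. Conversely, we construct single-fiber networks in which every routing needs $\Omega(\log m/\log 2\gamma)-2$ converters per lightpath on average. For single-fiber networks and $\log^8 m\le\gamma\le m$, this determines the worst case up to a square. Finally, for every fixed $\gamma$ and every fixed number of fibers per link, there are networks in which every routing needs $m^{\Omega(1)}$ converters per lightpath on average.

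**Keywords:** Optical Networks, Wavelength Conversion, Routing, Disjoint Paths

**Mathematics Subject Classification:** 90B18, 05C38, 68W25

## 1 Introduction

The operator of an optical network can resolve wavelength conflicts in three ways: by installing converters, by providing more wavelengths, or by routing the lightpaths differently. With unlimited conversion, the number of wavelengths needed equals the load of the routing, so that dimensioning and routing become a multicommodity flow problem. Koster and Zymolka [16] therefore first fix a routing and then minimize the number of converters, each of which serves a single lightpath at a single node. They support this decomposition by the observation that their designs need very few converters. This raises a basic question. If a network has been dimensioned for unlimited conversion, can it always be operated with few converters, at least after rerouting and with some spare spectrum?

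In the literature, the answer is known when no converter is allowed at all. Aggarwal et al. [1] showed that in a network with $m$ single-fiber links, $O(\sqrt m)$ times the load is a sufficient number of wavelengths, and that this factor cannot be improved by rerouting. If every link has at least two fibers, repeated use of the routing algorithm of Chuzhoy and Li [8] reduces the factor to a power of $\log m$. Work on sparse conversion [11, 15, 19] counts the nodes that are able to convert every lightpath passing through them. We are not aware of earlier worst-case bounds, for general networks with free routing, that relate the spectrum to the number of individual converters.

In this paper, we derive such bounds. We call the ratio of the number of wavelengths to the load the *overhead*. We prove that for every $\varepsilon>0$, a constant number of converters per lightpath reduces the overhead to $O(m^\varepsilon)$ in every network, and that polylogarithmically many make it polylogarithmic (Section 3). We then prove two lower bounds that hold for all routings (Section 4). In single-fiber networks, no constant number of converters per lightpath guarantees overhead $m^{o(1)}$. For any fixed number of fibers per link, a constant overhead can force polynomially many converters per lightpath. Thus the worst-case answer to the above question is negative for every constant amount of spare spectrum, and it changes between two powers of $\log m$. The bounds are compared in Section 5.

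## 2 Problem Description

Let $\mathcal N=(N,L)$ be an undirected graph without isolated nodes. Link $\ell\in L$ consists of $\kappa_\ell\ge1$ fibers, and $m=\sum_{\ell\in L}\kappa_\ell\ge 2$ is the total number of fibers. The network is *single-fiber* if $\kappa_\ell=1$ for all links. An instance consists of $\mathcal N$ and a multi-set of *demands*, which are pairs of distinct nodes. As in [16], lightpaths and fibers are bidirectional.

A *routing* selects a path, the *lightpath*, for every demand. It has *load at most $W_0$* if every link $\ell$ lies on at most $\kappa_\ell W_0$ lightpaths, where $W_0$ is a positive integer. Following [16], a *path packing* is a multi-set of paths that uses every link $\ell$ at most $\kappa_\ell$ times.

A *design with $W$ wavelengths* consists of a routing, a division of every lightpath into consecutive subpaths called *segments*, and a partition of all segments into $W$ path packings, one for each wavelength. A lightpath with $r+1$ segments needs $r$ converters. Every routing of load at most $W_0$ gives a design with $W_0$ wavelengths, since single links can be taken as segments. The overhead of a design is $\gamma=W/W_0$.

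In upper bounds, it suffices to serve a demand by a walk. Deleting closed subwalks turns the walk into a path, occupies no new channel, and does not increase the number of segments. Our upper bounds hold for every lightpath, whereas our lower bounds hold even for the average over all lightpaths. All logarithms written $\log$ have base two.

## 3 Upper Bounds

In this section, we regard the fibers as parallel links of capacity one. Given a routing of load at most $W_0$, we distribute it so that every fiber carries at most $W_0$ lightpaths. Consequently,

$$\text{deleting any set } C \text{ of fibers disconnects at most } W_0|C| \text{ demands.}\tag{1}$$

Every demand has two *terminals*, one at each of its end nodes. Terminals of different demands are distinct objects even if they lie at the same node.

### 3.1 Linked Terminals

Let $c$ be a positive integer. A set $X$ of terminals is *$c$-linked* in a graph $G$ if

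$$c\,|\delta_G(U)|\ \ge\ \min\{|X\cap U|,\ |X\setminus U|\}$$

for every node set $U$, where $\delta_G(U)$ is the set of fibers leaving $U$. Subsets of a $c$-linked set are $c$-linked.

Linked terminals can be connected without converters, provided that we do not prescribe who is connected to whom. The argument is that of Beauquier, Hell, and Pérennes [4] for a single source.

**Lemma 1** *Let $X$ be $c$-linked in $G$, and let $S,T\subseteq X$ be disjoint with $|S|\le|T|$. Then the terminals of $S$ can be joined to distinct terminals of $T$ by paths that form $c$ path packings.*

**Proof:** For every node set $U$, the difference $|S\cap U|-|T\cap U|$ is at most $|S\cap U|$ and at most $|T\setminus U|$. It is therefore at most $c|\delta_G(U)|$. By the max-flow min-cut theorem, there is a flow with at most $c$ units on every fiber in which each terminal of $S$ emits one unit and each terminal of $T$ absorbs at most one.

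Take $c$ disjoint copies of $G$ with unit capacities. Add arcs from each terminal of $S$ to all copies of its node, and to each terminal of $T$ from all copies of its node. Spreading the flow evenly gives a feasible flow in this network, so an integral one exists as well. Each of its paths lies in one copy, and the paths in one copy share no fiber. □

The next lemma is a simple form of the well-linked decomposition of Chekuri, Khanna, and Shepherd [6].

**Lemma 2** *Let $K$ demands satisfy (1), and let $c=\lceil 4W_0\log 2m\rceil$. Then $N$ has a partition such that the terminals in each part are $c$-linked in the subgraph induced by that part, and at least $K/2$ demands have both terminals in the same part.*

**Proof:** Start with one part. As long as some part has a cut that violates the condition, split it along this cut, and charge $1/c$ to every terminal on the side with fewer nodes. The charge covers the number of fibers cut. Each terminal is charged at most $\log|N|\le\log 2m$ times. Hence at most $2K\log(2m)/c\le K/(2W_0)$ fibers are cut, and by (1) they separate at most $K/2$ demands. □

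Different parts share no fiber and can therefore use the same wavelengths.

### 3.2 One Converter per Lightpath

A single converter can be used to correct the pairing produced by Lemma 1.

**Theorem 1** *Every instance with a routing of load at most $W_0$ has a design with $O((m\log m)^{1/3})\,W_0$ wavelengths and at most one converter on each lightpath.*

**Proof:** Let $g=\lceil(m\log m)^{1/3}\rceil$. A lightpath with at most $g$ links shares a fiber with fewer than $gW_0$ others. These lightpaths are colored greedily with $gW_0$ wavelengths. At most $mW_0/g$ demands remain.

Suppose that $K$ demands are still unserved. Apply Lemma 2, put $q=\lceil\sqrt{Kc}\,\rceil$, and consider the demands inside one part. Call one terminal of each demand its source and the other its sink. Since the terminals are linked, they lie in one component of the part. Take a spanning tree of this component and a tour that traverses every fiber of the tree twice. List the sources in the order of the tour and divide them into consecutive groups of size $q$, the last one possibly smaller.

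For each group, Lemma 1 joins its sources to their sinks in some order, using $c$ new wavelengths. A demand with source $s$ and sink $t$ now follows the tree from $s$ to the source that was joined to $t$, converts, and continues to $t$. A fiber of the tree is needed by at most two groups, so the tree paths have load at most $2q$. Paths of load $2q$ in an undirected tree can be colored with $3q$ colors [18].

Thus $3q+c\lceil K/q\rceil=O(\sqrt{Kc}+c)$ wavelengths serve at least half of the $K$ demands. After $\lceil\log m\rceil$ repetitions, at most $W_0$ demands are left, and each receives its own wavelength. The total is

$$O\left(g+\sqrt{(m\log m)/g}+\log^2m\right)W_0 .\qquad\square$$

### 3.3 Several Converters per Lightpath

With more converters, we can keep a stock of segments obtained from Lemma 1 and assemble lightpaths from it. Building a routing structure from single-commodity flows is the idea of the cut-matching game of Khandekar, Rao, and Vazirani [14]. Versions that control the number of hops are due to Haeupler, Huebotter, and Ghaffari [12] and to Chuzhoy [7]. In our setting, hops correspond to segments and matchings to wavelengths. We use a greedy variant whose analysis needs only the following result.

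A graph is *$s$-parallel-greedy* if its edges can be partitioned into matchings $M_1,M_2,\dots$ such that the ends of every edge of $M_i$ have distance greater than $s$ in $M_1\cup\dots\cup M_{i-1}$. Bodwin, Haeupler, Hershkowitz, and Tan [5, Theorem 1.3] proved that for $s\ge2$, such a graph on $n$ vertices has arboricity $O(sn^{2/s})$. In particular, it has $O(sn^{1+2/s})$ edges.

**Lemma 3** *Let the terminals of $k$ demands be $c$-linked in $G$. Let $t\ge1$ be an integer and $\mu\ge(2k)^{1/t}$. Then at least $k/2$ of the demands can be served in $G$ with $O(t^2\mu^2c)$ wavelengths and at most $4t^2$ segments each.*

**Proof:** We maintain a graph $H$ on the $2k$ terminals, initially without edges. Every edge of $H$ stands for an unused path of $G$ on which a wavelength has been reserved. Distances refer to $H$. As long as more than $k/2$ demands are unserved, we perform one of two steps.

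*Serving a demand.* If the terminals of an unserved demand have distance at most $4t^2$, serve it along a shortest path of $H$ and delete the edges of this path from $H$.

*Adding a matching.* Otherwise, let $A$ be the set of terminals of the unserved demands, and put $a=|A|>k$. We find two distant sets by ball growing [3]. Start with $S=\emptyset$ and $T=A$. Choose $v\in T$, and let $B_i$ consist of the terminals of $T$ within distance $2ti$ of $v$. Since $|B_t|\le\mu^t$, some $i\in\{0,\dots,t-1\}$ satisfies $|B_{i+1}|\le\mu|B_i|$. Add $B_i$ to $S$ and remove $B_{i+1}$ from $T$. Repeat this until at least $a/4$ terminals have been removed.

Any two terminals of $B_{i+1}$ have distance at most $4t^2$. Hence $B_{i+1}$ contains at most one terminal of each demand, and $|B_{i+1}|\le a/2$. At the end, we therefore have $|T|>a/4$ and $|S|\ge a/(4\mu)$, and all distances between $S$ and $T$ exceed $2t$. Shrink $S$ to $\lceil a/(4\mu)\rceil\le|T|$ terminals and apply Lemma 1 with $c$ new wavelengths. This adds a matching with at least $k/(4\mu)$ edges to $H$.

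Deleting edges does not decrease distances, so $H$ is $2t$-parallel-greedy at all times. It thus has $O(t\mu k)$ edges. At most $4t^2k$ edges are ever deleted. Hence $O(t^2\mu k)$ edges are added in total, and the process stops after $O(t^2\mu^2)$ matchings. □

**Theorem 2** *Let $0<\varepsilon\le1$. Every instance with a routing of load at most $W_0$ has a design with*

$$O(\varepsilon^{-2}m^{\varepsilon}\log^2m)\,W_0$$

*wavelengths and $O(\varepsilon^{-2})$ converters on each lightpath. The implied constants are absolute.*

**Proof:** We use only property (1), and first reduce to the case $W_0\le4m^2$. If $W_0$ is larger, put $q=\lfloor W_0/m^2\rfloor$ and distribute the demands of each node pair as evenly as possible among $q$ classes. There are at most $2m^2$ node pairs. A nonempty set $C$ of fibers thus disconnects at most $W_0|C|/q+2m^2\le4m^2|C|$ demands of each class. Since $4m^2q\le4W_0$, treating the classes separately costs only a constant factor.

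Now let $W_0\le 4m^2$. By (1), applied to the set of all fibers, there are at most $4m^3$ demands and hence at most $(2m)^3$ terminals. Put $t=\lceil6/\varepsilon\rceil$ and $\mu=(2m)^{3/t}$, so that $\mu^2\le2m^\varepsilon$. Apply Lemma 2, and then Lemma 3 in every part. This serves a quarter of the demands with $O(t^2m^\varepsilon W_0\log m)$ wavelengths and fewer than $4t^2$ converters each. The remaining demands still satisfy (1), so $O(\log m)$ repetitions serve them all. □

## 4 Lower Bounds

In this section, we have to exclude every possible routing. The first construction shows that a single-fiber path packing carries too little information to realize all traffic patterns. The second one yields networks in which long segments cannot, on average, make much progress towards their destinations.

### 4.1 Single-Fiber Networks

Our building block is the brick pattern also used in [1]. Draw $2g$ horizontal and $2g$ vertical lines. Replace each crossing by two adjacent nodes, one incident with the links to the west and north, the other with the links to the east and south. Omit the links that leave the pattern to the north and east. The result is a *wall*. It is planar, has maximum degree three, and has $12g^2$ links. The west ends of the rows are its entries, and the south ends of the columns are its exits. Any assignment of entries to distinct exits can be routed with load at most two, by following first a row and then a column.

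Let $n\ge1$ and $M=2^n$. The Beneš network has $2n+1$ levels of $M$ switches. Every switch has two edges to each neighboring level. For every bijection $\pi$ from the first level to the last, there are edge-disjoint paths that run through the levels in order and join each $i$ to $\pi(i)$ [17].

Replace each switch by a wall. Replace each edge by a *bundle* of $g$ links that identifies $g$ consecutive exits with $g$ consecutive entries, in order. The entries of the first level and the exits of the last level end in leaves, which we count as nodes of their walls. The network has $V=(2n+1)M\le3nM$ walls and at most $36g^2nM$ links.

Bijections $\pi_1,\dots,\pi_g$ define $K=Mg$ demands. For each first-level wall $i$ and each $j\le g$, the $j$-th leaf of wall $i$ is to be joined to the $j$-th leaf of wall $\pi_j(i)$. Routing $\pi_j$ over the $j$-th links of the bundles gives load at most two.

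The *pattern* of these demands is the multi-set of the wall pairs $(i,\pi_j(i))$. A pattern arises from at most $(g!)^M$ tuples of bijections. The number of patterns is therefore at least

$$\frac{(M!)^g}{(g!)^M}\ \ge\ \left(\frac{M}{eg}\right)^{K}.\tag{2}$$

We compare this with the number of patterns that can be served with few segments. The bound below does not depend on the lengths of the segments. It rests on the same principle as normal coordinates for disjoint curves on a surface (cf. [10]).

**Lemma 4** *Let $g\ge\max\{6,4W\}$. At most $g^{10\sigma+12VW}$ patterns arise from designs with $W$ wavelengths and at most $\sigma$ segments.*

**Proof:** Discard every segment whose two ends lie in the same wall. The other segments are the edges of a multigraph $\Gamma$ on the walls, and every lightpath becomes a trail in $\Gamma$. We first count the possibilities for $\Gamma$.

*Diagrams.* Fix a wavelength. Call a bundle link a *strand* if a remaining segment of this wavelength uses it. At every wall, match two strands if a segment passes through the wall from one to the other. Two such passages share no link, and since degrees are at most three, they share no node. By planarity, the matching is non-crossing with respect to the cyclic order of the strands around the wall. The unmatched strands correspond to the segment ends in the wall.

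The *diagram* of the wavelength records the number of strands in every bundle and the matching at every wall. By following the strands, we can read off the two end walls of every segment from the diagram.

*Removing U-turns.* Suppose that two neighboring strands of one bundle are matched at one of its walls. They are also neighbors at the other wall $B$. There they are not matched to each other, since the diagram contains no closed curve. Nor are both unmatched, since no remaining segment has both ends in $B$.

Delete the two strands. If both had partners at $B$, match these partners. If only one had a partner, leave that partner unmatched. The matching at $B$ remains non-crossing, because no strand lay between the deleted ones. No closed curve arises, and the end walls of all segments are unchanged. We repeat this operation on the diagram as long as possible.

*Encoding.* At a wall, list the strands in cyclic order, starting at the beginning of a bundle. A wall has four bundles if we regard missing ones as empty. Write an opening and a closing parenthesis for every matched pair, a dot for every unmatched strand, and three bars to separate the bundles. These words determine the diagram.

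If a word has $u$ dots, the dots and bars divide it into $u+4$ blocks. No block contains "()", since this would be a U-turn. Hence each block consists of at most $g$ closing parentheses followed by at most $g$ opening ones. There are thus at most $(2(g+1)^2)^{u+4}$ words with $u$ dots.

Over all wavelengths and walls, there are $VW$ words with at most $2\sigma$ dots in total. The numbers of dots can be chosen in at most $2^{2\sigma+VW}$ ways. So the number of possibilities for $\Gamma$ is at most

$$\left(4(g+1)^2\right)^{2\sigma+4VW}\le g^{6\sigma+12VW}.$$

*Converters.* Every edge of $\Gamma$ at a wall occupies a channel on one of its bundle links, so $\Gamma$ has maximum degree at most $4gW\le g^2$. For each of the at most $2\sigma$ edge ends, name the edge end at the same wall with which its trail continues, or the end itself if the trail stops. This can be done in at most $g^{4\sigma}$ ways. It determines the trails and hence the pattern. □

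**Theorem 3** *For all integers $m,W\ge2$, there is a single-fiber instance with at most $m$ links, maximum degree at most three, and a routing of load at most two, for which every design with $W$ wavelengths needs on average at least*

$$\frac{\log m}{440\log W}-2$$

*converters per lightpath.*

**Proof:** Put $g=512W^2$. Then $11\le\log g\le11\log W$ and $36W\log g\le g/2$. Let $n\ge0$ be the largest integer with $36g^2n2^n\le m$. Maximality gives

$$\log m\le2n+3\log g.\tag{3}$$

If $n=0$, the claimed bound is negative. Otherwise, take the network constructed above.

For each tuple $\pi_1,\dots,\pi_g$, consider the minimum number of segments in a design with $W$ wavelengths. Let $\sigma$ be the largest of these minima. By (2) and Lemma 4,

$$(10\sigma+12VW)\log g\ \ge\ K(n-2\log g).$$

Moreover, $12VW\log g\le36nMW\log g\le Kn/2$. Together with (3), this yields

$$\frac{\sigma}{K}\ \ge\ \frac{n}{20\log g}-\frac15\ \ge\ \frac{\log m}{40\log g}-1 .$$

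A tuple attaining $\sigma$ needs at least $\sigma/K-1$ converters per lightpath on average. □

### 4.2 Multi-Fiber Networks with Small Overhead

Now every link has $\kappa$ fibers, and the overhead is at most an integer $\gamma\ge1$. For $\kappa\ge2$, segments of one wavelength may cross, so a different obstruction is needed. We combine hypergraph gadgets of the kind used by Andrews et al. [2] with straight lines in a high-dimensional box, a device familiar from the shortcut lower bound of Hesse [13]. Put

$$k=\kappa+1,\qquad \delta=\frac1{48\kappa\gamma},\qquad s=8\left(\frac2\delta\right)^{k},\qquad p=192\,sk\kappa\gamma,\qquad n=(2sk^2)^p .$$

A *cycle of length $j\ge2$* in a hypergraph is a cycle of length $2j$ in its incidence graph. The next lemma follows by the deletion argument of Erdős and Hajnal [9].

**Lemma 5** *There is a $k$-uniform hypergraph on $n$ vertices, with at most $sn$ red and at most $sn$ blue hyperedges, that has no cycle of length at most $p$ and in which every set of at least $\delta n$ vertices contains a hyperedge of each color.*

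**Proof:** Choose $sn$ red and $sn$ blue $k$-sets independently and uniformly. Since $\delta n\ge2k$, a fixed set of at least $\delta n$ vertices contains in expectation at least $sn(\delta/2)^k=8n$ hyperedges of a given color. By the Chernoff bound, it contains at most $4n$ of them with probability at most $e^{-n}$. The probability that this happens for some set and color is at most $2(2/e)^n<1/2$.

The expected number of cycles of length $j$ is at most $n^j(2sn)^j(k/n)^{2j}=(2sk^2)^j$. The sum over $j\le p$ is at most $2n$. So with probability at least $1/2$, there are at most $4n$ such cycles. Take an outcome with both properties and delete one hyperedge from each of these cycles. □

For fixed $\kappa$, we have $p=O(\gamma^{\kappa+2})$ and $\ln n=O(p\gamma)$. Hence there is an integer $C_\kappa$, depending only on $\kappa$, such that

$$d:=C_\kappa\gamma^{3\kappa+7}\ \ge\ 4p^2\ln n .$$

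Give every vertex $v$ of the hypergraph a *direction* $u_v\in\{-1,1\}^d$ such that

$$|\langle u_v,u_w\rangle|\le d/p\qquad\text{for all }v\ne w.\tag{4}$$

Such directions exist. For random ones, Hoeffding's inequality shows that a given pair violates (4) with probability at most $2\exp(-d/(2p^2))\le2/n^2$.

Let $h\ge2d$ be an integer. The network has one *cell* for every point $x\in\{1,\dots,h\}^d$ and is built as follows.

- For every hyperedge, each cell contains a *shared link* with two end nodes of its own, called its entry and its exit.
- For every vertex $v$, each cell contains three nodes $v^0,v^1,v^2$. The *red track* of $v$ is a path from $v^0$ to $v^1$. It runs through the shared links of all red hyperedges containing $v$, each from entry to exit, with a new link before, between, and after them. If there is no such hyperedge, it is a single new link. The *blue track* runs in the same way from $v^1$ to $v^2$. All cells use the same order of the hyperedges.
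- Whenever $x$ and $x+u_v$ are both cells, a *jump link* of $v$ joins $v^2$ in cell $x$ to $v^0$ in cell $x+u_v$.

Every link that is not shared belongs to exactly one vertex and is called a *private link* of that vertex. The maximum degree is at most $\kappa+2$. There are at most $2sn+2skn+3n\le4skn$ links per cell, so the number of fibers is at most

$$4sk\kappa nh^d\ \le\ n^2h^d\ \le\ (2h)^d.\tag{5}$$

The tracks and the $(h-1)^d$ jump links of a vertex $v$ form $h^d-(h-1)^d$ disjoint paths, the *lines* of $v$. Given $W_0\ge2$, we place $b=\lfloor W_0/2\rfloor$ demands between the ends of every line. Routing them along their lines puts at most $(\kappa+1)b\le\kappa W_0$ lightpaths on a link.

A *passage* is a subpath of a segment that is a complete red or blue track. We show that passages are scarce, and that a short path cannot use the same direction twice without one.

**Lemma 6** *The segments of one wavelength contain at most $2\kappa\delta nh^d$ passages.*

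**Proof:** Fix a cell and a color, and let $I$ be the set of vertices whose track occurs as a passage. Suppose that $I$ contains a hyperedge of this color. Then $\kappa+1$ passages along different tracks use its shared link. They belong to different segments, because a path uses this link only once and the adjacent link of the path determines the track. This exceeds the capacity $\kappa$. Hence $|I|<\delta n$ by Lemma 5. Each track is passed at most $\kappa$ times. □

**Lemma 7** *Let $Q$ be a path with at most $p$ links whose first and last links are two different jump links of the same vertex $v$. Then $Q$ contains a complete track.*

**Proof:** Identify all cells. In the resulting graph, the two tracks and the jump link of each vertex $w$ form a cycle $Z_w$. Distinct links at a node have distinct images. Hence $Q$ becomes a walk that never uses a link twice in succession. It suffices to find a complete track as a subwalk, since a subwalk without jump links comes from a single cell.

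Group the private links of the walk into maximal runs belonging to the same vertex. Let $v=v_1,v_2,\dots,v_j=v$ be the vertices of these runs. Distinct shared links have no common node, so at most one shared link lies between two consecutive private links. It follows that during the $i$-th run, the walk moves along $Z_{v_i}$ in one direction. It also follows that the change from $v_i$ to $v_{i+1}$ takes place at the shared link of a hyperedge $e_i$ containing both vertices.

If $j=1$, the walk goes all the way around $Z_v$, and we are done. Otherwise, $v_1,e_1,v_2,\dots,e_{j-1},v_j$ is a closed walk of length at most $2p$ in the incidence graph. By Lemma 5, its edges form a tree. This tree has a leaf other than $v$. No $e_i$ is a leaf, because $v_i\ne v_{i+1}$. The leaf is therefore a vertex $w=v_i$ with $1<i<j$ and $e_{i-1}=e_i$.

The $i$-th run starts at an end of the shared link of $e_i$, moves away from it along $Z_w$, and finishes at an end of the same link. It thus traverses all other links of $Z_w$. These include the track of $w$ whose color differs from that of $e_i$. □

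**Theorem 4** *For every $\kappa\ge1$, there is a constant $C_\kappa$ with the following property. Let $\gamma\ge1$, $W_0\ge2$, and $m\ge2\kappa$ be integers, and put $d=C_\kappa\gamma^{3\kappa+7}$. Then there is an instance with $\kappa$ fibers on every link, at most $m$ fibers in total, maximum degree at most $\kappa+2$, and a routing of load at most $W_0$, for which every design with at most $\gamma W_0$ wavelengths needs on average at least*

$$\frac{m^{1/d}}{32d}-1$$

*converters per lightpath.*

**Proof:** We may assume $m^{1/d}>32d$. Take the above instance with $h=\lfloor m^{1/d}/2\rfloor\ge m^{1/d}/4$. By (5), it has at most $m$ fibers. Consider a design with $\sigma$ segments and $W\le\gamma W_0\le3\gamma b$ wavelengths.

Orient every demand of a vertex $v$ in the direction $u_v$. If its lightpath moves from cell $x$ to cell $y$, we say that it makes *progress* $\langle y-x,u_v\rangle/d$. The total progress of a lightpath depends only on its ends, so it equals the number of jump links on the corresponding line. As $h\ge2d$, the total progress of all lightpaths is

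$$bn(h-1)^d\ \ge\ \tfrac12\,bnh^d.\tag{6}$$

Cut every segment into pieces of $p$ links, the last one possibly shorter. By (5), the segments have total length at most $4sk\kappa Wnh^d$. The number of pieces is therefore at most

$$\sigma+4sk\kappa Wnh^d/p\ \le\ \sigma+\tfrac1{16}\,bnh^d .$$

Consider a piece of a lightpath for a demand of $v$. By (4), the jump links of the other vertices contribute at most one to its progress. If the piece contains $j$ jump links of $v$, these contribute at most $j$, and by Lemma 7 the piece contains at least $j-1$ passages. So the progress of a piece is at most two plus its number of passages.

By Lemma 6, the design has at most $2\kappa\delta Wnh^d\le\frac18bnh^d$ passages. Comparing with (6), we obtain

$$\tfrac12\,bnh^d\ \le\ 2\sigma+\tfrac18\,bnh^d+\tfrac18\,bnh^d,$$

and hence $\sigma\ge\frac18bnh^d$. The number of demands is $bn(h^d-(h-1)^d)\le bndh^{d-1}$. The average number of segments per lightpath is thus at least $h/(8d)\ge m^{1/d}/(32d)$. □

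## 5 Comparison

For integers $\kappa,\gamma\ge1$, consider all instances with $\kappa$ fibers on every link and at most $m$ fibers in total. Let $\rho_\kappa(m,\gamma)$ be the smallest number such that, whenever such an instance has a routing of load at most $W_0$, it has a design with $\gamma W_0$ wavelengths and on average at most $\rho_\kappa(m,\gamma)$ converters per lightpath.

**Corollary 1** *Let $\kappa$ be fixed and $m$ sufficiently large.*

1. *If $\gamma$ is fixed, then $\rho_\kappa(m,\gamma)\ge m^{\Omega(1)}$, with an exponent depending on $\kappa$ and $\gamma$.*
2. *If $\gamma\le(\log m)^{1/(6\kappa+14)}$, then $\rho_\kappa(m,\gamma)\ge2^{\Omega(\sqrt{\log m})}$.*
3. *If $\log^8m\le\gamma\le m$, then*
$$\rho_\kappa(m,\gamma)=O\left(\left(\frac{\log m}{\log\gamma}\right)^2\right)\qquad\text{and}\qquad\rho_1(m,\gamma)\ge\frac{\log m}{880\log\gamma}-2 .$$

*Moreover, for $\gamma=\gamma(m)$, the function $\rho_1(m,\gamma)$ is bounded if and only if $\gamma\ge m^{\Omega(1)}$.*

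**Proof:** The first two statements follow from Theorem 4, where $d$ is constant and $d\le C_\kappa\sqrt{\log m}$, respectively. For the upper bound, apply Theorem 2 with $\varepsilon=\log\gamma/(2\log m)$. The overhead is $O(\sqrt\gamma\,\log^4m/\log^2\gamma)$, which is at most $\gamma$ for large $m$. The remaining lower bound and the necessity in the last statement follow from Theorem 3 with $W=2\gamma$. □

Rerouting is essential for these upper bounds. Let $K$ lightpaths pass through $K$ consecutive single-fiber gadgets, in each of which every two of them share a link of their own. This routing has load two, and $m=\Theta(K^3)$. With at most $K/2$ wavelengths, at least half of the lightpaths must convert inside every gadget. If the routing is kept, $\Omega(m^{1/3})$ converters per lightpath are thus needed even at an overhead of order $m^{1/3}$. After rerouting, a constant number suffices by Theorem 2.

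## 6 Concluding Remarks

In this paper, we bounded the number of converters needed to operate a network that was dimensioned for unlimited conversion. With free routing, polynomial overhead allows a constant number of converters per lightpath, and a sufficiently high polylogarithmic overhead allows a polylogarithmic number. With constant overhead, polynomially many can be necessary for any fixed number of fibers per link. The small converter counts reported in [16] therefore depend on properties of the instances, and cannot be guaranteed by better routing or by a constant factor of spare spectrum.

The bounds are not tight. In the third statement of Corollary 1, a quadratic gap remains. The square enters only through Lemma 3. A cut strategy with $t$ hops and $n^{O(1/t)}$ matchings and congestion on $n$ terminals, as described informally in the introduction of [12], would remove it; we have not verified such a bound and do not use it. For small overhead, we do not know whether the exponent of $m$ in $\rho_\kappa(m,\gamma)$ tends to zero as the constant $\gamma$ grows.

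Finally, our lower bounds do not address planar networks, to which many backbone topologies are close. Whether constant overhead and a constant number of converters per lightpath can always be achieved together in planar networks is a natural direction for further research.

## References

[1] A. Aggarwal, A. Bar-Noy, D. Coppersmith, R. Ramaswami, B. Schieber, and M. Sudan. Efficient routing in optical networks. *Journal of the ACM*, 43(6):973–1001, 1996.

[2] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30(5):485–520, 2010.

[3] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

[4] B. Beauquier, P. Hell, and S. Pérennes. Optimal wavelength-routed multicasting. *Discrete Applied Mathematics*, 84:15–20, 1998.

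[5] G. Bodwin, B. Haeupler, D E. Hershkowitz, and Z. Tan. Simple length-constrained expander decompositions. arXiv:2510.10227, 2025.

[6] C. Chekuri, S. Khanna, and F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. In *Proceedings of STOC 2005*, pages 183–192, 2005.

[7] J. Chuzhoy. A distanced matching game, decremental APSP in expanders, and faster deterministic algorithms for graph cut problems. In *Proceedings of SODA 2023*, 2023.

[8] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *Journal of the ACM*, 63(5), 2016.

[9] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae*, 17:61–99, 1966.

[10] J. Erickson and A. Nayyeri. Tracing compressed curves in triangulated surfaces. *Discrete & Computational Geometry*, 49(4):823–863, 2013.

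[11] T. Erlebach and S. Stefanakos. Routing to reduce the cost of wavelength conversion. *Discrete Applied Mathematics*, 156(15):2911–2923, 2008.

[12] B. Haeupler, J. Huebotter, and M. Ghaffari. A cut-matching game for constant-hop expanders. arXiv:2211.11726, 2022.

[13] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proceedings of SODA 2003*, pages 665–669, 2003.

[14] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 56(4), 2009.

[15] J. Kleinberg and A. Kumar. Wavelength conversion in optical networks. *Journal of Algorithms*, 38(1):25–50, 2001.

[16] A. M. C. A. Koster and A. Zymolka. Linear programming lower bounds for minimum converter wavelength assignment in optical networks. ZIB-Report 04–41, Zuse Institute Berlin, 2004.

[17] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes.* Morgan Kaufmann, San Mateo, CA, 1992.

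[18] P. Raghavan and E. Upfal. Efficient routing in all-optical networks. In *Proceedings of STOC 1994*, pages 134–143, 1994.

[19] G. Wilfong and P. Winkler. Ring routing and wavelength translation. In *Proceedings of SODA 1998*, pages 333–341, 1998.
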